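# The Highest Peaks of an Undersmoothed Kernel Density Estimate Are a Sample from a Power of the Density

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel density estimate (KDE) with too small a bandwidth has many spurious peaks. We determine where the highest ones lie, for compactly supported radial kernels. We (1) show that, up to vanishing total variation error, they are independent of their heights and form an i.i.d. sample from the density proportional to $f^\beta$, for an explicit $\beta$. The maximum of $f$ may be attained at several points, on a ridge or on a plateau. We (2) show that $\beta$ becomes an integer at very small bandwidths. We then (3) obtain a normal limit for the peaks and an asymptotically exact confidence ellipsoid for the mode, built from the peaks alone. Finally, we (4) deduce that the highest peak is consistent for the mode exactly when $nh^d\ge n^{-o(1)}$.

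## 1. Introduction

A simple way to estimate the mode of a density $f$ on $\mathbb R^d$ is to report the observation $\hat x$ at which the KDE is largest. Jiang (2017) derives a uniform bound on the KDE error and uses it to show that $\hat x$ is minimax optimal, up to logarithms, at bandwidth $h\approx n^{-1/(d+4)}$. For smaller $h$ the KDE breaks up into many peaks of nearly equal height. The uniform bound then confines $\hat x$ to the region where $f$ is within about $\sqrt{\log n/(nh^d)}$ of its maximum. It does not say how the competition inside that region is decided, and it is uninformative once $nh^d\lesssim\log n$.

We ask what the distribution of the winner is, and of the runners-up. The answer has the same form whether a kernel window holds polynomially many observations or is usually empty: ranking the peaks by height draws independent samples from $f^\beta/\int f^\beta$. The sample size, bandwidth and kernel matter only through the number $\beta$.

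The proof needs no exact tail asymptotics for the KDE. We exchange the data around each high peak with the data around an independent draw from $f^\beta/\int f^\beta$, and show that this barely changes the joint likelihood.

## 2. Contributions and Related Works

**Locations of the peaks.** The *number* of peaks of a KDE has been studied by Mammen (1995) and Geshkovski et al. (2024), among others. The *height* of the maximum is known to first order in both dense and sparse regimes (Deheuvels & Mason, 1992; Penrose, 2003; McDiarmid & Müller, 2011). Our large deviation estimates are of the same kind as in those works. Theorem 1 gives the joint law of the *locations*, which to our knowledge is new.

The nearest analogue we know is in Burgers turbulence, where Molchanov et al. (1995) analyze the maximizers of a stationary Gaussian process minus a parabola through Poisson limits of its high points. Theorem 1 also covers bandwidths at which the KDE is far from Gaussian. The idea of exchanging configurations is borrowed from replica exchange Monte Carlo (Geyer, 1991).

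**Powers of the density.** Fixed powers of $f$ have appeared before. Grenander's (1965) spacings estimator converges to the mean of a normalized power of $f$. Clusters of $m$ points in a sparse geometric graph occur with intensity proportional to $f^m$ (Penrose, 2003, Chapter 3). On the line, the midpoint of the smallest spacing has limit density proportional to $f^2$ (arXiv:2612.18415). Theorem 2 is a short companion to these facts. The main work is the case $\beta\to\infty$, where a peak is made of an unbounded number of observations.

**Mode estimation.** The estimator $\hat x$ is due to Devroye (1979) and was studied by Abraham et al. (2004). Classical normal limits for kernel modes (Parzen, 1962; Romano, 1988a; Mokkadem & Pelletier, 2003) linearize the gradient of the KDE, which calls for $nh^{d+4}\to\infty$. Theorem 3 treats $nh^{d+4}\to0$, where both the rate and the covariance are different. The consistency results we know of assume at least $nh^d/\log n\to\infty$ (Chernoff, 1964; Romano, 1988a; Jiang, 2017; see the survey of Chacón, 2020). Theorem 4 gives the exact condition for convergence in probability.

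**Confidence sets.** Existing confidence sets for a mode use, for example, the bootstrap (Romano, 1988b; Genovese et al., 2016) or log-concavity (Doss & Wellner, 2019). Ours is Hotelling's ellipsoid applied to the top few peaks of one KDE.

All our results are asymptotic. Kernels with unbounded support, such as the Gaussian, are not covered.

## 3. Background and Setup

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, where $f_*:=\sup f<\infty$. The bandwidth $h=h_n\to0$ is deterministic. We write "whp" for "with probability tending to one". Positive constants $c,C$ do not depend on $n$ and may change between occurrences.

**Assumption 1.** $K(v)=k(|v|)$ and $\int K=1$, where $k:[0,\infty)\to[0,\infty)$ is non-increasing, continuous at $0$, and zero on $(1,\infty)$. Put $\kappa:=k(0)$.

This includes the uniform, triangular, Epanechnikov and tricube kernels. The KDE is
$$\hat f_h(x):=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).$$

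**Definition 1** (Peaks). Rank the observations by decreasing $\hat f_h(X_i)$, with ties going to the smaller index. Go through them in this order, and keep an observation if it is more than $2h$ from all those already kept. The kept points $\hat x_1,\hat x_2,\dots$ are the *peaks*. If the list runs out, further peaks are defined arbitrarily.

Thus $\hat x_1$ is the estimator $\hat x$ of the introduction.

**Definition 2.** Let $u:=\log(f_*/f)\in[0,\infty]$ and $V(s):=\operatorname{vol}\{u\le s\}$. For $b\ge1$ let
$$Z(b):=\int e^{-bu},\qquad \pi_b:=\frac{e^{-bu}}{Z(b)}=\frac{f^b}{\int f^b}.$$

**Assumption 2.** There are $s_0\in(0,1]$, $\alpha\ge1$ and $q>0$ such that $\min(u,s_0)^{1/\alpha}$ is Lipschitz and $V(2s)\le2^qV(s)$ for $0<s\le s_0$.

**Remark 1.** Only the top of $f$ is constrained. The first condition holds with $\alpha=1$ if $f$ is Lipschitz, and with $\alpha=2$ if $f$ is $C^2$ and vanishes at infinity. The second holds whenever $V(s)\asymp s^a\log^b(1/s)$ near $0$. This covers nondegenerate modes, conical modes, nondegenerate ridges and plateaus. It also covers every real-analytic density that vanishes at infinity (see Watanabe, 2009).

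**Definition 3** (The exponent). Let $\lambda:=nh^df_*$. For $t\ge0$ put
$$\beta(t):=1+\lambda\int(e^{tK}-1),\qquad I(t):=\lambda\int(tKe^{tK}-e^{tK}+1).$$
From now on $t$ denotes the solution of
$$I(t)=\log\big(h^{-d}Z(\beta(t))\big),$$
and we set $\beta:=\beta(t)$, $L:=I(t)$ and $M:=\lambda\int K(e^{tK}-1)$.

The left side increases from $0$ to $\infty$. The right side is continuous, non-increasing, and positive at $t=0$ once $f_*h^d<1$. So the solution exists and is unique. Note that
$$L=t(\lambda+M)-(\beta-1).\tag{1}$$

In the proofs we measure length in units of $h$. Write
$$z_i:=X_i/h,\quad \hat z_j:=\hat x_j/h,\quad D(z):=\beta u(hz),\quad \mu(z):=\lambda e^{-D(z)/\beta}.$$
Each $z_i$ has density $\mu/n$, and $\mu\le\lambda$. We call $D$ the *depth*. For a function $g$ let
$$g^z:=g(\cdot-z),\qquad \nu(g):=\sum_ig(z_i)-\int g\mu .$$
The *score* at $z$ is $S(z):=\sum_iK^z(z_i)=nh^d\hat f_h(hz)$.

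## 4. Uniform Fluctuation Bounds

For bounded integrable $g$, independence and $1+a\le e^a$ give
$$\mathbb E\exp\sum_ig(z_i)\le\exp\int(e^g-1)\mu.\tag{2}$$
The same bound holds with one observation omitted if $g\ge0$. We also use Bernstein's inequality in the form
$$\mathbb P\Big(|\nu(g)|>\sqrt{2x\lambda\textstyle\int g^2}+x\|g\|_\infty\Big)\le2e^{-x}.\tag{3}$$

**Definition 4.** A family $\{g_\theta:\theta\in\Theta\subset\mathbb R^p\}$ is *$\Lambda$-regular* if:

- $\operatorname{diam}\Theta$, $\|g_\theta\|_\infty$ and $\int|g_\theta|$ are at most $\Lambda$;
- for each $\theta$ and $\delta>0$ there is a Borel function $G_{\theta,\delta}\le2\Lambda$ with $\int G_{\theta,\delta}\le\Lambda\delta$ that dominates $|g_{\theta'}-g_\theta|$ whenever $|\theta'-\theta|\le\delta$.

Translates of the indicator of a ball, over a bounded set of centers, are regular: take $G$ to be the indicator of an annulus. Since $K$ is a mixture of such indicators, its translates are regular too. Regularity is preserved under products, and under multiplication by bounded functions that are uniformly Lipschitz in $\theta$.

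The following is a standard chaining bound.

**Lemma 1.** *For every $\epsilon>0$ there are $\delta,C_\epsilon>0$, depending only on $\epsilon,\Lambda,p$, such that for any $\Lambda$-regular family and $1\le x\le\Lambda\lambda$, with probability at least $1-C_\epsilon e^{-x}$,*
$$\sup_{|\theta-\theta'|\le\delta}|\nu(g_\theta-g_{\theta'})|\le\epsilon\sqrt{\lambda x}.$$
*Also $\sup_\theta|\nu(g_\theta)|\le C\sqrt{\lambda x}$ with probability at least $1-Ce^{-x}$.*

*Proof.* Let $\Theta_j\subset\Theta$ be a $2^{-j}$-net with at most $C2^{pj}$ points. Let $J$ be the least integer with $2^{-J}\le x/\lambda$, and let $j_0\ge1$ be chosen below.

Suppose $J\ge j_0$. For $j_0\le j\le J$, apply (3) with $x+(2p+1)j$ in place of $x$ to two sets of functions:

- the differences $g_\theta-g_{\theta'}$ with $\theta,\theta'\in\Theta_j\cup\Theta_{j+1}$ and $|\theta-\theta'|\le3\cdot2^{-j}$;
- the envelopes $G_{\theta,2^{-j}}$ with $\theta\in\Theta_j$.

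Since $x\le2\lambda2^{-j}$, outside an event of probability $Ce^{-x}$ all of these have $|\nu|\le Cj2^{-j/2}\sqrt{\lambda x}$. Replacing a parameter by its nearest point of $\Theta_J$ costs at most $\nu(G)+2\int G\mu$ for the corresponding envelope $G$, and $\int G\mu\le\Lambda x$. Chaining therefore bounds the supremum, for $\delta\le2^{-j_0}$, by $C\sqrt{\lambda x}\sum_{j\ge j_0}j2^{-j/2}$. Fix $j_0$ so that this is at most $\epsilon\sqrt{\lambda x}$.

Suppose $J<j_0$, so that $\lambda\le2^{j_0}x$. Each difference in the supremum is dominated by $G=2G_{\theta,2\delta}$ for some $\theta$ in a $\delta$-net. With $\epsilon':=\epsilon/(2\sqrt\Lambda)$, applying (2) to $2G/\epsilon'$ gives
$$\mathbb P\Big(\sum_iG(z_i)>\epsilon'x\Big)\le\exp\big(-2x+\lambda\delta e^{8\Lambda/\epsilon'}\big).$$
For small $\delta$ this is at most $e^{-x}$, and also $\int G\mu\le\epsilon'x$. As $2\epsilon'x\le\epsilon\sqrt{\lambda x}$, the first claim follows.

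For the second claim, take $\epsilon=1$ and apply (3) on a $\delta$-net. ∎

## 5. The Law of the Peaks

We write $nh^d\ge n^{-o(1)}$ for $\liminf\log(nh^d)/\log n\ge0$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose*
$$nh^d\ge n^{-o(1)}\qquad\text{and}\qquad\beta h^\alpha\to0.\tag{4}$$
*Fix $r\ge1$, and let $Y_1,\dots,Y_r$ be i.i.d. from $\pi_\beta$, independent of the data. Then $\beta\to\infty$, and the total variation distance between the laws of*
$$\big(\hat x_j,\hat f_h(\hat x_j)\big)_{j\le r}\qquad\text{and}\qquad\big(Y_j,\hat f_h(\hat x_j)\big)_{j\le r}$$
*tends to zero.*

**Remark 2.** By (5) below, the second condition in (4) follows from the first together with $nh^{d+2\alpha}\log n\to0$. For nondegenerate modes it reduces to $nh^{d+4}\to0$ and cannot be weakened (Section 7).

**Remark 3.** Definition 3 can be read as follows. About $e^L$ kernel windows compete. The winners have score about $\lambda+M$ and contain about $\beta$ more observations than a typical window. Each surplus observation contributes one factor $f(x)$ to the likelihood of winning at $x$.

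**Remark 4.** Consider a bandwidth matrix $h^2\mathbf H_0$, with $\mathbf H_0$ fixed of determinant one, and measure distances in Definition 1 by $|\mathbf H_0^{-1/2}\cdot|$. A volume-preserving change of variables shows that Theorem 1 holds with the same $\pi_\beta$. The limit law does not depend on the shape of the bandwidth.

We prepare the proof with five lemmas, all under the hypotheses of the theorem.

**Lemma 2** (Size of the exponent). *Even without (4),*
$$\beta\le1+C(\sqrt{\lambda L}+L),\qquad c(\beta h^\alpha)^{-d/\alpha}\le e^L\le n/\lambda.\tag{5}$$
*Under (4), $L\to\infty$, and every subsequence has a further subsequence of one of two types.*

- *Dense: $t$ is bounded, $L\asymp\lambda t^2\asymp t\beta$, and $\beta\asymp\sqrt{\lambda L}$. In particular $L\le C\beta$ and $\beta\le C\lambda$.*
- *Sparse: $\lambda=o(\beta)$, $M\sim\kappa\beta$, and $\beta\log(\beta/\lambda)\sim\beta\log(L/\lambda)\sim L\sim\log n$.*

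*In both cases $\beta\to\infty$, $M\asymp\beta$ and $\lambda=o(\beta^2)$.*

*Proof.* The Lipschitz condition gives $V(s)\ge cs^{d/\alpha}$ for $s\le1$. Hence $c\beta^{-d/\alpha}\le e^{-1}V(1/\beta)\le Z(\beta)\le1/f_*$, which is the second part of (5).

For bounded $t$ we have $\beta-1\asymp M\asymp\lambda t$ and $L\asymp\lambda t^2$. As $t\to\infty$, the integrals concentrate where $K$ is close to $\kappa$, so
$$M\sim\kappa(\beta-1),\qquad L\sim t\kappa(\beta-1),\qquad\log\frac{\beta-1}\lambda\sim\log\frac L\lambda\sim t\kappa.$$
These relations give the first part of (5).

Under (4), (5) gives $L\to\infty$, and the dense case follows. If $t\to\infty$, then eventually $\max(\lambda,\beta)\le L\le2\log n$. So $\lambda$ and $Z(\beta)$ are both $n^{o(1)}$, and $L\sim\log n$. Then $t\kappa\sim\log(L/\lambda)=o(L)$, so $\beta\to\infty$, and the sparse case follows. ∎

It suffices to prove the theorem along a dense or a sparse subsequence. We fix one from now on. A *cube* means a unit lattice cube.

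**Lemma 3** (Geometry of the depth). *Let $\omega:=h\beta^{1/\alpha}\to0$ and fix a radius $R_0$. For large $n$ and $1\le s\le s_0\beta/2$:*

1. *If $D(z)\le s$, then on $B(z,R_0)$ the depth is at most $2s$ and is $C\omega s$-Lipschitz. If $D(z)\ge s$, then $D\ge s/2$ on $B(z,R_0)$.*
2. *At most $Cs^qe^L$ cubes meet $\{D\le s\}$.*
3. *$\operatorname{vol}\{D\le1\}\asymp e^L$. If $hy$ has density $\pi_\beta$ or $\pi_{\beta/2}$, then $D(y)=O_P(1)$ and the density of $y$ is at most $e^{-L}$.*

*Proof.* The function $\min(D,s_0\beta)^{1/\alpha}$ is $C\omega$-Lipschitz, which gives part 1.

The cubes in part 2 therefore lie in $\{D\le2s\}$. This set has volume $h^{-d}V(2s/\beta)\le(4s)^qh^{-d}V(1/\beta)\le Cs^qe^L$.

For part 3, split the range of $u$ dyadically:
$$Z(\beta/4)\le V(1/\beta)\Big(1+\sum_{j\ge0}2^{(j+1)q}e^{-2^j/4}\Big)+\frac{e^{-(\beta/4-1)s_0}}{f_*}\le CV(1/\beta).$$
The last step uses $V(1/\beta)\ge c\beta^{-d/\alpha}$. Thus $Z(\beta/4)$, $Z(\beta/2)$, $Z(\beta)$ and $V(1/\beta)$ are comparable. This gives the volume estimate and $\mathbb Ee^{D(y)/4}\le C$. The density of $y$ is at most $h^d/Z(\beta)=e^{-L}$. ∎

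**Lemma 4** (Heights). *There is a sequence $\epsilon_n\to0$ such that whp the first $r$ peaks exist and have scores at least $\lambda+M-\epsilon_n\beta$.*

*Proof.* Every observation is within distance $2$ of a peak of at least the same score. So it suffices to find whp, for each small fixed $\epsilon$, $r$ observations that are more than $4$ apart and have scores at least $\lambda+M-C\epsilon\beta$.

By Lemma 3, choose $N\asymp e^L$ sites in $\{D\le1\}$ at mutual distances at least $10$. Within distance $2$ of a site, $(1-2/\beta)\lambda\le\mu\le\lambda$. We will define "success" at a site as an increasing event determined by the points in its unit ball. For the Poisson process with intensity $\mu$, success will have probability at least $e^{-(1-\epsilon+o(1))L}$.

By independence, the Poisson process then has at least $r$ successes whp. The same holds for our sample. Indeed, a decreasing event has at most twice its Poisson probability, because $\mathbb P(\mathrm{Poisson}(n)\le n)\ge1/2$.

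*Sparse case.* Choose $\delta\le1$ with $k(2\delta)\ge(1-\epsilon)\kappa$. Success means that at least $\ell:=\lceil(1-\epsilon)\beta\rceil$ points lie within $\delta$ of the site. Its Poisson probability is at least
$$e^{-C\lambda}(c\delta^d\lambda/\ell)^\ell=e^{-(1-\epsilon+o(1))L}.$$
Each of those points has score at least $(1-\epsilon)^2\kappa\beta$, while $\lambda+M\sim\kappa\beta$.

*Dense case.* By Lemma 1 with $x=2L$, there is $\delta\le1$ such that whp the score of our sample varies by at most $\epsilon\beta$ within distance $\delta$ of each site. Here we use that the means vary by at most $2\lambda/\beta=o(\beta)$. Success at $z$ means that $S(z)\ge\lambda+M-C\epsilon\beta$ and that some point lies within $\delta$ of $z$.

Put $t':=(1-\epsilon)t$, and let $\mathbb Q$ be the Poisson law with intensity $\mu e^{t'K^z}$. Under $\mathbb Q$, the score $S(z)$ has mean $\lambda+M-O(\epsilon\beta)-o(\beta)$ and variance $O(\lambda)$. Also $\lambda\to\infty$. So with $\mathbb Q$-probability at least $1/2$ we have both success and $|S(z)-\mathbb E_{\mathbb Q}S(z)|\le C\sqrt\lambda$. On that event the likelihood ratio of the original Poisson law to $\mathbb Q$ is
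$$\exp\Big(-t'S(z)+\int(e^{t'K^z}-1)\mu\Big)\ge\exp\big(-I(t')-Ct\sqrt\lambda\big).$$
Convexity gives $I(t')\le(1-\epsilon)L$, and $t\sqrt\lambda=O(\sqrt L)$. ∎

**Lemma 5** (Rough localization). *For $j\le r$, $D(\hat z_j)=o_P(L)$ in the dense case and $D(\hat z_j)=o_P(\beta)$ in the sparse case. In both cases, $D(\hat z_j)/\beta$ and $\lambda D(\hat z_j)/\beta^2$ tend to zero in probability.*

*Proof.* The last sentence follows from the first and Lemma 2.

*Dense case.* If $D\ge s/2$ on $B(z,1)$ and $s\le\beta$, then $\mu\le\lambda(1-s/(4\beta))$ there. So (1) and (2) give
$$\mathbb P\big(S(z)\ge\lambda+M-a\big)\le\exp(-L+ta-s/5).\tag{6}$$

First consider observations of depth at least $s_1:=s_0\beta/4$. Condition on one of them, and use (6) for the other $n-1$ points with $a=\epsilon_n\beta+\kappa$. The probability that any such observation reaches the level of Lemma 4 is at most $n\exp(-L+o(L)-c\beta)$. This tends to zero, because $L\le C\beta$ and, by (5), $n=\lambda h^{-d}/f_*\le C\beta^{2+d/\alpha}e^L$.

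Now fix $\eta>0$ and let $s$ range over the values $2^i\eta L\le s_1$ with $i\ge0$. On each cube meeting $\{s\le D\le2s\}$, apply Lemma 1 to $\{K^z\}$ with $x=2L+(q+1)\log s$. The total failure probability is at most $C_\epsilon e^{-L}\sum_s1/s\to0$.

Within such a cube the mean score varies by at most $C\lambda\omega s/\beta$, by Lemma 3. So if a point of the cube reaches the level of Lemma 4, then some point of a $\delta$-net of the cube has score at least $\lambda+M-a$, where
$$a=\epsilon_n\beta+\epsilon\sqrt{\lambda x}+C\lambda\omega s/\beta .$$
We have $ta\le o(s)+C\epsilon x\le s/10$ if $\epsilon$ is small in terms of $\eta$. By (6) and Lemma 3, the total probability is at most $\sum_sC_\epsilon s^qe^{-s/10}\to0$. Hence $D(\hat z_j)\le\eta L$ whp.

*Sparse case.* Here the first-order height of a peak does not depend on $f$, so we argue by relocating the peak. Fix $s\in(0,s_0)$ and $\epsilon\in(0,1)$. Let $y$ be uniform on $U:=\{D\le s\beta/4\}$, independent of the data.

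For $i\in\mathcal I\subset\{1,\dots,n\}$ with $\beta/2\le|\mathcal I|\le2\beta$, let $E_{\mathcal I,i}$ be the event that:

- $z_i$ is the $j$th peak and $D(z_i)>s\beta$;
- $\mathcal I=\{l:|z_l-z_i|\le1\}$;
- at most $\epsilon\beta$ observations lie within distance $4$ of $y$.

For every fixed $\eta>0$,
$$\mathbb P\Big(\max_i\#\{l:|z_l-z_i|\le11\}>(1+\eta)\beta\Big)\le n(C\lambda/\beta)^{(1+\eta)\beta-1}\to0.\tag{7}$$
By (7), Lemma 4 and $\lambda=o(\beta)$, the events $E_{\mathcal I,i}$ cover $\{D(\hat z_j)>s\beta\}$ up to probability $o(1)$.

Put $z'_l:=z_l-z_i+y$ for $l\in\mathcal I$, $z'_l:=z_l$ otherwise, and $y':=z_i$. This map is a linear involution, so it preserves volume. On $E_{\mathcal I,i}$, for large $n$, each moved point goes from depth at least $2s\beta/3$ to depth at most $s\beta/3$. Write $\bar\mu:=\mu/n$, and note that $\operatorname{vol}(U)\,\bar\mu(y)\ge V(s/4)f_*e^{-s/4}$. Then on $E_{\mathcal I,i}$,
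$$\frac1{\operatorname{vol}(U)}\prod_l\bar\mu(z_l)\le C_se^{-s\beta/6}\,\bar\mu(y')\prod_l\bar\mu(z'_l).\tag{8}$$

We count the pairs $(\mathcal I,i)$ that can produce a given configuration $\mathbf z'$. The move does not decrease the score of $i$. It does not increase the score of any point of $\mathbf z'$ farther than $2$ from $y$. So a point that outranks $i$ in $\mathbf z'$ either lies within $2$ of $y$ or already outranked $i$. In the latter case it lies within $2$ of one of $\hat z_1,\dots,\hat z_{j-1}$.

A ball of radius $2$ contains at most $3^d$ peaks. Hence $z'_i$ lies in the ball of radius $2$ around one of the first $3^dr$ peaks of $\mathbf z'$. That ball is inside $B(y,4)$, which holds at most $3\beta$ points of $\mathbf z'$. This leaves at most $C\beta$ choices of $i$.

Given $i$, the set $\mathcal I$ is obtained by deleting at most $\epsilon\beta$ of the at most $3\beta$ points within distance $1$ of $z'_i$. This leaves at most $(3e/\epsilon)^{\epsilon\beta}$ choices. Integrating (8) gives
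$$\sum_{\mathcal I,i}\mathbb P(E_{\mathcal I,i})\le C_s\,\beta\,(3e/\epsilon)^{\epsilon\beta}e^{-s\beta/6},$$
which tends to zero if $\epsilon\log(3e/\epsilon)<s/6$. ∎

The next lemma says that a high peak carries $\beta$ surplus observations and is surrounded by ordinary data. Let $B$ be the closed ball of radius $3$ about the origin, and put
$$\mathcal G_w:=\{K^w\mathbb 1_B,\ K^w\mathbb 1_{B^c}\},\qquad\psi_z:=\big(D(z+\cdot)-D(z)\big)\mathbb 1_B .$$

**Lemma 6** (Local configuration). *Let $\hat z$ be one of the first $r$ peaks. Let $hy$ have density $\pi_\beta$ or $\pi_{\beta/2}$, independent of the data. Then:*

1. *$\nu(\mathbb 1_B^{\hat z})=\beta+o_P(\beta)$ and $\nu(\mathbb 1_B^y)=o_P(\beta)$.*
2. *$\nu(g^{\hat z})=o_P(\beta)$ uniformly over $g\in\mathcal G_w$ with $2<|w|\le10$. Also $\nu(g^y)=o_P(\beta)$ uniformly over $g\in\mathcal G_w$ with $|w|\le10$.*
3. *$\nu(\psi_{z'}^z)=o_P(\beta)(1+D(z'))$ for $z,z'\in\{\hat z,y\}$.*

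*Proof. Sparse case.* By Lemma 4, whp at least $(1-o(1))\beta$ observations lie within $1$ of $\hat z$. By (7), at most $(1+o_P(1))\beta$ lie within $11$. Every ball of radius $11$ has $\mu$-mass $O(\lambda)=o(\beta)$, so $o_P(\beta)$ observations lie within $11$ of $y$. Parts 1 and 2 follow. Part 3 follows as well, since $\|\psi_{z'}\|_\infty\le C\omega(1+D(z'))$ whp by Lemmas 3 and 5.

*Dense case.* The claims about $y$ in parts 1 and 2 follow from Lemma 1 with $x=\sqrt L$, applied conditionally on $y$.

Whp both $\hat z$ and $y$ lie in one of the at most $CL^qe^L$ cubes meeting $\{D\le L\}$. For two such cubes $Q,Q'$, Lemma 3 shows that the family
$$\Big\{\frac{\psi_{z'}^z}{\omega(1+\inf_{Q'}D)}:z\in Q,\ z'\in Q'\Big\}$$
is regular, with a constant that does not depend on $Q,Q',n$. Lemma 1 with $x=3L$ and a union bound over pairs of cubes give part 3.

It remains to treat $\hat z$ in parts 1 and 2. Let $g=\mathbb 1_B$, or $g\in\mathcal G_w$ with $2<|w|\le10$. Put $M_g:=\lambda\int g(e^{tK}-1)$, which equals $\beta-1$ in the first case and $0$ in the second.

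Let $\Phi(a):=e^a-1-a\ge0$, so that $\lambda\int\Phi(tK)=tM-L$. For fixed $z$ and $|\xi|\le1$, (2) and Taylor's formula give
$$\log\mathbb Ee^{t\nu(K^z+\xi g^z)}\le\lambda\int\Phi(tK+\xi tg)\le tM-L+\xi tM_g+C\xi^2L.$$
Fix a small $\eta>0$. Take $\xi=\pm c\eta$ and then $\epsilon$ a small multiple of $\eta^2$. Since $t\beta\asymp L$, Markov's inequality yields
$$\mathbb P\big(\nu(K^z)\ge M-2\epsilon\beta,\ |\nu(g^z)-M_g|\ge\eta\beta\big)\le2e^{-(1+c\eta^2)L}.$$

So whp this event occurs at no point of a $\delta$-net in $(z,w)$, for any of our cubes. By Lemma 1 with $x=2L$ and a suitable $\delta$, whp passing to the net changes $\nu(K^z)$ and $\nu(g^z)$ by at most $\epsilon\beta$ in all these cubes. Lemma 4 and $\mu\le\lambda$ give $\nu(K^{\hat z})\ge M-\epsilon_n\beta$ whp. Therefore whp $|\nu(g^{\hat z})-M_g|\le2\eta\beta$ for all the functions $g$ at once. ∎

*Proof of Theorem 1.* Let $\gamma\in\{1/2,1\}$, and let $hy_1,\dots,hy_r$ be i.i.d. from $\pi_{\gamma\beta}$, independent of the data. The joint density of $(\mathbf z,\mathbf y)$ is
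$$\rho(\mathbf z,\mathbf y)\propto\exp\Big(-\frac1\beta\sum_iD(z_i)-\gamma\sum_jD(y_j)\Big).$$

Call $\hat z_1,\dots,\hat z_r,y_1,\dots,y_r$ the *centers*. When they are more than $10$ apart, define $T(\mathbf z,\mathbf y)$ by doing the following for each $j$:

- translate the observations in $\hat z_j+B$ by $y_j-\hat z_j$;
- translate the observations in $y_j+B$ by $\hat z_j-y_j$;
- replace $y_j$ by $\hat z_j$.

Let $E$ be the event that $T$ is defined and leaves the indices and scores of the first $r$ peaks unchanged.

*Step 1: $E$ holds whp.* Call an observation *high* if its score exceeds $\lambda+M/2$. The following statements hold whp.

The first $r$ peaks are high, by Lemma 4. By Lemma 6(2) and $\mu\le\lambda$, the score is at most $\lambda+o(\beta)$ at distances in $(2,10]$ from any $\hat z_j$, and within distance $10$ of any $y_j$. The $y_j$ are more than $10$ apart because their density is at most $e^{-L}$. Hence all centers are more than $10$ apart.

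An observation within $2$ of a center moves together with its unit ball, so it keeps its score. An observation farther than $4$ from all centers also keeps its score.

Any other observation is not high before the exchange. Afterwards it sits at an offset $w$ from a center, with $2<|w|\le4$. Its new score is the sum of $K^w\mathbb 1_{B^c}$ over the old data around that center, plus the sum of $K^w\mathbb 1_B$ over the old data around the partner center. By Lemma 6(2) this is at most $\lambda+o(\beta)$, so the observation is still not high.

Thus the high indices and their scores are unchanged. The high points fall into $r+1$ groups: those within $2$ of each $\hat z_j$, and those farther than $4$ from all centers. Each group moves rigidly, and points in different groups are more than $2$ apart both before and after the exchange. The procedure of Definition 1 therefore keeps the same high indices in the same order.

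*Step 2: change of variables.* On $E$, the new peaks are $y_1,\dots,y_r$, and applying $T$ again restores $(\mathbf z,\mathbf y)$. So $T$ is injective on $E$.

Partition $E$ according to the indices of the peaks and of the observations in each of the $2r$ balls. On each of these finitely many pieces, $T$ agrees with a linear involution and so preserves volume. Put $R:=(\rho\circ T)/\rho$ on $E$ and $R:=0$ off $E$. Then for every event $F$,
$$\mathbb E[R\,\mathbb 1_F]=\mathbb P\big(T(E\cap F)\big)\le1.\tag{9}$$

*Step 3: the likelihood ratio.* Put $\Delta_j:=D(\hat z_j)-D(y_j)$, $W_j:=1+D(\hat z_j)+D(y_j)$, and
$$\phi_j:=\big(D(\hat z_j+\cdot)-D(y_j+\cdot)\big)\mathbb 1_B=\Delta_j\mathbb 1_B+\psi_{\hat z_j}-\psi_{y_j}.$$
By Lemmas 3 and 5, whp $\|\phi_j\|_\infty\le CW_j<\infty$. On $E$ we then have
$$\log R=\sum_j\Big[\frac{\nu(\phi_j^{\hat z_j})-\nu(\phi_j^{y_j})}\beta+\frac1\beta\int\phi_j(v)\big(\mu(\hat z_j+v)-\mu(y_j+v)\big)\,dv-\gamma\Delta_j\Big].$$

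By Lemma 6, the first term is $\Delta_j+o_P(1)W_j$. On $B$, the difference of intensities is at most $\lambda|\phi_j|/\beta$ in absolute value. So the second term is $O(\lambda W_j^2/\beta^2)$, which is $o_P(1)W_j$ by Lemmas 2, 3 and 5. Therefore
$$\log R=(1-\gamma)\sum_j\Delta_j+o_P(1)\sum_jW_j.\tag{10}$$

*Step 4: conclusion.* First take $\gamma=1/2$. By (9), $R=O_P(1)$. By (10) and $D(y_j)=O_P(1)$, whp
$$\log R\ge\tfrac14\sum_jD(\hat z_j)-O_P(1).$$
Hence $D(\hat z_j)=O_P(1)$ for each $j\le r$. This is a statement about the data alone.

Now take $\gamma=1$. Then $W_j=O_P(1)$, and (10) gives $R\to1$ in probability. Let $\mathbf S$ be the vector of the scores of the first $r$ peaks. For any Borel set $\mathcal A$, the map $T$ sends $E\cap\{(\mathbf y,\mathbf S)\in\mathcal A\}$ into $\{(\hat{\mathbf z},\mathbf S)\in\mathcal A\}$. By (9),
$$\mathbb P\big((\hat{\mathbf z},\mathbf S)\in\mathcal A\big)\ge\mathbb P\big((\mathbf y,\mathbf S)\in\mathcal A\big)-\mathbb E(1-R)_+.$$
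The last term does not depend on $\mathcal A$ and tends to zero. ∎

## 6. Very Small Bandwidths

When $nh^d$ is polynomially small, the exponent is an integer and no regularity of $f$ is needed.

**Theorem 2.** *Let Assumption 1 hold, let $f$ be bounded, and suppose $n(nh^d)^m\to0$ for an integer $m\ge1$.*

1. *The law of $\hat x_1$ is within $o(1)$ in total variation of a mixture of $\pi_1,\dots,\pi_m$.*
2. *If also $n(nh^d)^{m-1}\to\infty$, the total variation statement of Theorem 1 holds with $\pi_m$ in place of $\pi_\beta$.*

*Proof.* Join two observations if they are within $2h$. The expected number of connected sets of $m+1$ points is $O(n\lambda^m)$. So whp all components have at most $m$ points.

Condition on the partition of the indices into components and on the relative positions within each component. This determines the indices and heights of all peaks. Condition further on the positions of all components except that of $\hat x_1$.

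Suppose that component has $j\le m$ points, at offsets $v_1,\dots,v_j$ from $\hat x_1$. The conditional density of $\hat x_1$ is proportional to $\prod_lf(x+v_l)$, restricted to those $x$ for which the component stays separate from the others. The excluded set has volume $O(nh^d)\to0$. Moreover,
$$\Big\|\prod_lf(\cdot+v_l)-f^j\Big\|_1\le jf_*^{j-1}\sup_{|v|\le2mh}\|f(\cdot+v)-f\|_1\to0.\tag{11}$$
So the conditional law is within $o(1)$ of $\pi_j$, uniformly in the conditioning. This proves part 1.

For part 2, choose $\delta\in(0,1]$ with $mk(\delta)>(m-1)\kappa$. Let $N$ count the $m$-subsets of the sample with diameter at most $\delta h$. By (11), $\mathbb EN\ge cn\lambda^{m-1}\to\infty$. Counting overlapping pairs of subsets gives
$$\operatorname{Var}N\le C\sum_{j=1}^mn\lambda^{2m-j-1}\le C\,\mathbb EN.$$
So whp there are at least $r$ such subsets, each forming a whole component.

The first $r$ peaks then have scores above $(m-1)\kappa$. Each therefore has $m$ observations within distance $h$, itself included, and so they lie in distinct components of size $m$. Now repeat the conditioning argument with these $r$ components left free. The additional excluded set, where two of them meet, has $\pi_m^{\otimes r}$-measure $O(h^d)$. ∎

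## 7. Mode Estimation Results

Theorem 1 reduces questions about the peaks to Laplace's method for $\pi_\beta$. For instance, if $\{f=f_*\}$ has positive volume, the peaks are asymptotically i.i.d. uniform on it. The limits of $\pi_\beta$ on ridges are described by Hwang (1980). We work out the case of nondegenerate modes.

**Assumption 3.** The density attains $f_*$ at finitely many points $a_1,\dots,a_\ell$, and its supremum outside any neighborhood of these points is less than $f_*$. It is twice differentiable near each $a_i$, and $A_i:=-\nabla^2\log f(a_i)$ is positive definite.

**Theorem 3.** *Let Assumptions 1 and 3 hold, with $nh^d\ge n^{-o(1)}$ and $nh^{d+4}\to0$. Fix $r$.*

1. *The peaks $\hat x_1,\dots,\hat x_r$ are asymptotically independent. Each has nearest mode $a_i$ with limiting probability proportional to $(\det A_i)^{-1/2}$. Conditionally on this, $\sqrt\beta\,(\hat x_j-a_i)\to N(0,A_i^{-1})$ in distribution.*
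2. *The exponent satisfies*
$$\beta\sim\begin{cases}\Big(\dfrac{d\,f_*}{2\int K^2}\;nh^d\log\dfrac1{nh^{d+4}}\Big)^{1/2}&\text{if }nh^d/\log n\to\infty,\\[2ex] c_0f_*\Big(\int(e^{t_0K}-1)\Big)\log n&\text{if }nh^d/\log n\to c_0\in(0,\infty),\\[1ex] \dfrac{\log n}{\log(\log n/(nh^d))}&\text{if }nh^d/\log n\to0,\end{cases}$$
*where $t_0>0$ solves $c_0f_*\int(t_0Ke^{t_0K}-e^{t_0K}+1)=1$.*
3. *Suppose $\ell=1$ and $r>d$. Let $\bar x$ and $\hat\Sigma$ be the sample mean and unbiased sample covariance of $\hat x_1,\dots,\hat x_r$. Then, in distribution,*
$$\frac{r(r-d)}{d(r-1)}\,(\bar x-a_1)^\top\hat\Sigma^{-1}(\bar x-a_1)\to F_{d,\,r-d}.$$

**Remark 5.** Part 3 gives a confidence ellipsoid for the mode with asymptotically exact level. Computing it requires neither $\beta$ nor a Hessian estimate nor resampling. Its diameter is $O_P(\beta^{-1/2})$. Letting $nh^{d+4}\to0$ slowly brings this within any prescribed diverging factor of the minimax rate $n^{-1/(d+4)}$ (Tsybakov, 1990).

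**Remark 6.** The stochastic term in Theorem 3 of Jiang (2017) is of order $(\log n/(nh^d))^{1/4}$. When $nh^d/\log n\to\infty$ and $nh^{d+4}\le n^{-c}$, the true error is of order $(nh^d\log n)^{-1/4}$, with the logarithm in the denominator. At $nh^d=1$ it is of order $\sqrt{\log\log n/\log n}$.

**Remark 7.** The condition $nh^{d+4}\to0$ cannot be dropped. If it fails, then $\beta h^2\not\to0$, since (4) would force $\lambda=o(\beta^2)$. Along a subsequence, two independent draws from $\pi_\beta$ are then within $2h$ with probability bounded away from zero. Two peaks never are.

*Proof of Theorem 3.* Near $a_i$ we have $u(x)\asymp|x-a_i|^2$ and $|\nabla u(x)|\le C|x-a_i|$. So Assumption 2 holds for small $s_0$, with $\alpha=2$ and $V(s)\asymp s^{d/2}$.

As $b\to\infty$, $b\,u(a_i+v/\sqrt b)\to v^\top A_iv/2$. The contribution to $Z(b)$ from outside small neighborhoods of the modes is exponentially small. Dominated convergence gives
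$$b^{d/2}Z(b)\to(2\pi)^{d/2}\sum_i(\det A_i)^{-1/2},$$
and shows that draws from $\pi_b$ have the limits described in part 1.

In particular $e^L\asymp(\beta h^2)^{-d/2}$. If $\beta h^2\ge c$ along a subsequence, then $L$ is bounded there, and (5) gives $\beta h^2\le C(1+\sqrt\lambda)h^2\to0$. This is a contradiction, so (4) holds. Theorem 1 now gives part 1. Part 3 follows from Hotelling's $T^2$ law and the continuous mapping theorem.

For part 2, suppose first that $\lambda/\log n\to\infty$. Then $L/\lambda\to0$, so $t\to0$, $\beta\sim\lambda t$ and $L\sim\frac12\lambda t^2\int K^2$. Hence $\beta^2\sim2\lambda L/\int K^2$. Substituting into $e^L\asymp(\beta h^2)^{-d/2}$ gives $L\sim\frac d4\log\frac1{nh^{d+4}}$, and the first formula follows.

If $\lambda=O(\log n)$, then (5) gives $\beta=O(\log n)$, and hence $L\sim\log n$. The other two formulas follow from Definition 3 and Lemma 2. ∎

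**Theorem 4.** *Let Assumptions 1 and 2 hold and let $h\to0$. Then $f(\hat x_1)\to f_*$ in probability if and only if $nh^d\ge n^{-o(1)}$.*

**Remark 8.** For a unique maximizer this is the exact condition for consistency of $\hat x_1$. It allows $nh^d\to0$, in which case the KDE equals zero whp at any fixed point, including the mode.

*Proof.* Suppose $nh^d\ge n^{-o(1)}$. Passing to a subsequence, either $\lambda=O(\log n)$ or $\lambda/\log n\to\infty$.

In the first case, (5) gives $\beta h^\alpha\to0$. Theorem 1 and Lemma 3 then give $u(\hat x_1)=O_P(1/\beta)$, with $\beta\to\infty$.

In the second case, apply Bernstein's inequality conditionally on each observation to get $\max_i|S(z_i)-\int K^{z_i}\mu|=o_P(\lambda)$. Fix $s\in(0,s_0)$. Whp some observation has $u\le s/4$, and for it $\int K^{z_i}\mu\ge\lambda e^{-s/3}$. Every observation with $u>s$ has $\int K^{z_i}\mu\le\lambda e^{-2s/3}$. So $u(\hat x_1)\le s$ whp.

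Conversely, suppose $nh^d\le n^{-a}$ along a subsequence, for some $a>0$. Theorem 2 applies with any integer $m>1/a$. The set $\{s_0/3<u<s_0/2\}$ is open and nonempty by continuity of $\min(u,s_0)$, so each of $\pi_1,\dots,\pi_m$ gives it positive mass. Along the subsequence, $\hat x_1$ therefore lies in this set with probability bounded away from zero. ∎
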